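\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\vapep}{\textsc{Valued APEP}}
\newcommand{\sel}{\textsc{List Selection}}
\newcommand{\usr}{\operatorname{usr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W}[1]}
\newcommand{\bodU}{\mathsf{BoD_U}}
\newcommand{\bodE}{\mathsf{BoD_E}}
\newcommand{\sodU}{\mathsf{SoD_U}}
\newcommand{\sodE}{\mathsf{SoD_E}}
\newcommand{\cardU}{\mathsf{Card_{UB}}}
\newcommand{\cardL}{\mathsf{Card_{LB}}}

\title{Valued Authorization Policy Existence Problem:\\ Tight Bounds for Weight-Bounded User-Independent Constraints}
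\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The valued authorization policy existence problem (Valued APEP) asks for an assignment of users to $k$ resources that violates given authorizations and constraints as cheaply as possible. Crampton, Eiben, Gutin, Karapetyan and Majumdar solved it in time $\cO^*\big(\binom{t+2^k-1}{t}\big)$ when the constraints are user-independent and $t$-wbounded, a condition that guarantees an optimal policy with at most $t$ authorizations. For $t\le 2^{k/2}$ their bound is $2^{\Theta(kt)}$.

Under the same hypotheses we give an algorithm that takes time $\cO^*((5k/\ln t)^t)$ in that range. For every $t$, its worst-case number of constraint evaluations is within one of the minimum for deterministic algorithms that treat the constraints as a black box. If, in addition, the constraints depend only on how many users are shared by each set of at most $q$ resources, for a fixed $q\ge2$, we obtain time $\cO^*(2^{\cO(\min\{t\log k,\,k^q\log t\})})$. The exponents of both algorithms are optimal up to constant factors. This holds unconditionally for black-box constraints. For constraints given by circuits it holds assuming $\FPT\ne\Wone$, whenever $t\ge 2k$ grows regularly with $k$.

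For the six standard constraint types, with cardinality lower bounds at most $\tau$, the exponent falls from $\cO(\tau k^4)$ to $\cO(k^2\log(k+\tau))$. Parameterized by $k$ alone, this case is $\Wone$-hard, but it is fixed-parameter tractable if the penalties are convex.
\end{abstract}

\section{Introduction}\label{sec:intro}

An authorization policy records which users may access which resources. Besides respecting the permissions of individual users, it usually has to obey collective rules: two resources may have to be kept in different hands, or a resource may need a minimum number of users. Such rules can be hard to reconcile with each other and with the need to keep every resource available.

Berg\'e \emph{et al.}~\cite{BCGW} formalized this difficulty as the \textsc{Authorization Policy Existence Problem} (APEP), which contains the \textsc{Workflow Satisfiability Problem} (WSP). Crampton \emph{et al.}~\cite{CEGKM} attached costs to violations and asked for the cheapest policy. They called this problem \vapep{} and took the number $k$ of resources as the parameter.

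The main theorem of~\cite{CEGKM} makes two assumptions. The constraints are \emph{user-independent}, so renaming users does not affect them. They are also \emph{$t$-wbounded}, so a policy with more than $t$ authorizations can be pruned at no extra cost. The theorem states that \vapep{} can then be solved in time
\begin{equation}\label{eq:old}
\cO^*\left(\binom{t+2^k-1}{t}\right).
\end{equation}
The accompanying lower bound excludes time $\cO^*(t^{o(2^k)})$ under the Exponential Time Hypothesis (ETH). It matches~\eqref{eq:old} only when $t$ is much larger than $2^k$, whereas for the standard constraints with small cardinality bounds $t$ is polynomial in $k$.

We improve~\eqref{eq:old} and determine the right exponent for all $t$. For $t\ge k$, put
\[
\Phi(k,t)=\begin{cases}
t\log(k/\log t)&\text{if }t\le 2^{k/20},\\[1mm]
\log\binom{\lfloor t/k\rfloor+2^k}{2^k}&\text{otherwise},
\end{cases}
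\qquad\qquad
\Phi_q(k,t)=\min\{t\log k,\;k^q\log t\}.
\]
Under the same two assumptions, we solve \vapep{} in time $\cO^*(2^{\cO(\Phi(k,t))})$ and polynomial space (Theorem~\ref{thm:main}). For $t\le 2^{k/2}$ the time is $\cO^*((5k/\ln t)^t)$. Thus the factor paid per authorization drops from exponential in $k$ to sublinear in $k$.

A larger gain is possible for constraints of \emph{order $q$}, whose weight depends only on how many users are shared by each set of at most $q$ resources. Every user-independent constraint on $q$ resources has order $q$. For fixed $q\ge 2$ and $t$-wbounded constraints of order $q$, we obtain time $\cO^*(2^{\cO(\Phi_q(k,t))})$ (Theorem~\ref{thm:order}). The power $2^k-1$ of $t$ in~\eqref{eq:old} is thereby replaced by $\cO(k^q)$. Table~\ref{tab:compare} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
&$t=k$&$t=k^3$&$t=2^{k/2}$&$t=2^k$&$t=4^k$\\
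\midrule
Crampton \emph{et al.}&$k^2$&$k^4$&$k2^{k/2}$&$2^k$&$k2^k$\\
Theorem~\ref{thm:main}, same hypotheses&$k\log k$&$k^3\log k$&$2^{k/2}$&$2^k(\log k)/k$&$k2^k$\\
Theorem~\ref{thm:order}, order $2$&$k\log k$&$k^2\log k$&$k^3$&$k^3$&$k^3$\\
\bottomrule
\end{tabular}
\caption{Exponents of the running time bounds, up to constant factors.}\label{tab:compare}
\end{table}

Both exponents are optimal up to constant factors. If the constraints can be accessed only by evaluating them, this needs no hypothesis, and we determine the deterministic number of evaluations to within one (Theorem~\ref{thm:query}). If the constraints are given by circuits, it follows from $\FPT\ne\Wone$ for each regularly growing function $t(k)\ge 2k$ (Theorem~\ref{thm:circuits}). Refutations of ETH were announced in 2026~\cite{OpenAI,Claude}; our proofs use neither ETH nor its failure.

Finally, we consider the six standard types of binding-of-duty, separation-of-duty and cardinality constraints, with cardinality lower bounds at most $\tau$. We reduce the exponent $\cO(\tau k^4)$ of~\cite[Corollary~1]{CEGKM} to $\cO(k^2\log(k+\tau))$. Under the Satisfiability Hypothesis of Stearns and Hunt, $k^2$ cannot be replaced by $k^{2-\varepsilon}$. With $k$ as the only parameter, this case is $\Wone$-hard in general and fixed-parameter tractable for convex penalties.

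Section~\ref{sec:background} gives the definitions and the known results that we use. Sections~\ref{sec:bounded} and~\ref{sec:order} present the two algorithms, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:standard} treats the standard constraints. We discuss earlier work in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}.

\section{Background}\label{sec:background}

We write $[m]$ for $\{1,\dots,m\}$ and $\log$ for the logarithm to base $2$. The notation $\cO^*$ hides factors polynomial in the input size.

\subsection{Valued APEP}

Let $U$ be a set of $n\ge1$ users and $R$ a set of $k\ge3$ resources. An \emph{authorization relation} is a set $A\subseteq U\times R$, and its \emph{size} is $|A|$. We write $A(u)$ for the set of resources held by user $u$, and $A(r)$ for the set of users holding resource $r$. The relation is \emph{complete} if no $A(r)$ is empty.

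An instance $\cI=(R,U,C,\omega)$ of \vapep{} has two further components. Each \emph{weighted constraint} $c\in C$ is a function $w_c:2^{U\times R}\to\bN$, and it is satisfied when its value is zero. The function $\omega:U\times2^R\to\bN$ is non-decreasing in its second argument, and $\omega(u,T)=0$ exactly when $u$ is authorized for all resources in $T$. In particular, $\omega(u,\emptyset)=0$. The task is to find a complete relation minimizing
\[
w(A)=w_\omega(A)+w_C(A),\qquad\text{where}\quad w_\omega(A)=\sum_{u\in U}\omega(u,A(u)),\quad w_C(A)=\sum_{c\in C}w_c(A).
\]
As in~\cite{CEGKM}, running times assume that $\omega$ and each $w_c$ can be evaluated in polynomial time.

\subsection{User-independence, wboundedness and user profiles}

A constraint is \emph{user-independent} if its weight is invariant under permutations of $U$. The set $C$ is \emph{$t$-wbounded} if every complete $A$ with $|A|>t$ has a complete proper subset $A'$ with $w_C(A')\le w_C(A)$. This forces $t\ge k$. We assume that $t$ is supplied with the instance.

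The \emph{user profile} of $A$ is the function $\usr_A(T)=|\{u\in U: A(u)=T\}|$ on subsets $T$ of $R$. We store a profile as the list of its non-zero values. We need three facts from~\cite[Lemmas~2, 4 and~5]{CEGKM}.

\begin{proposition}\label{prop:known}
Let $(R,U,C,\omega)$ be an instance of \vapep.
\begin{enumerate}
\item[(a)] If $C$ is $t$-wbounded, some optimal solution has size at most $t$.
\item[(b)] A user-independent constraint gives equal weights to relations with equal profiles.
\item[(c)] Among the relations with a given profile, one minimizing $w_\omega$ can be found in polynomial time.
\end{enumerate}
\end{proposition}

Part (c) is a minimum-weight perfect matching between the users and the $n$ sets that the profile prescribes.

\subsection{Standard constraints}

Table~\ref{tab:standard} lists the \emph{standard constraints}~\cite{BCGW,CEGKM}. There $\theta\in\bN$, $\ell_c$ is a positive integer, and the \emph{penalty} $f_c:\mathbb Z\to\bN$ is any non-decreasing function that vanishes exactly on the non-positive integers. We write $\tau$ for the least positive integer that bounds all thresholds $\theta$ of $\cardL$ constraints. Angle brackets, as in \vapep$\langle\sodU,\cardL\rangle$, list the permitted constraint types.

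\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Type&Requirement&Weight\\
\midrule
$\bodU$&$A(r)=A(r')$&$f_c(\max\{|A(r)\setminus A(r')|,|A(r')\setminus A(r)|\})$\\
$\sodU$&$A(r)\cap A(r')=\emptyset$&$f_c(|A(r)\cap A(r')|)$\\
$\bodE$&$A(r)\cap A(r')\ne\emptyset$&$\ell_c$ if violated, $0$ otherwise\\
$\sodE$&$A(r)\ne A(r')$&$\ell_c$ if violated, $0$ otherwise\\
$\cardU$&$|A(r)|\le\theta$&$f_c(|A(r)|-\theta)$\\
$\cardL$&$|A(r)|\ge\theta$&$f_c(\theta-|A(r)|)$\\
\bottomrule
\end{tabular}
\caption{The standard weighted constraints.}\label{tab:standard}
\end{table}

\subsection{Complexity assumptions}

A problem is \emph{fixed-parameter tractable} in $k$ if it can be solved in time $\cO^*(f(k))$ for a computable $f$. The assumption $\FPT\ne\Wone$ says that \textsc{Clique} is not fixed-parameter tractable in the clique size. We use the following consequence of the work of Cai and Juedes~\cite{CJ}; see~\cite[Section~3]{Molter} for this form.

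\begin{proposition}\label{prop:cnf}
Let $\iota$ be computable, non-decreasing and unbounded. If satisfiability of CNF formulas $F$ with $N$ variables can be decided in time $2^{\cO(N/\iota(N))}|F|^{\cO(1)}$, then $\FPT=\Wone$.
\end{proposition}

The \emph{Satisfiability Hypothesis} (SH)~\cite{SH,MIT} asserts that there is no $\varepsilon>0$ for which satisfiability of CNF formulas of length $L$ can be decided in time $\cO(2^{L^{1-\varepsilon}})$.

\section{$t$-wbounded constraints}\label{sec:bounded}

The bound~\eqref{eq:old} counts the profiles in which at most $t$ users hold a resource. By Proposition~\ref{prop:known}(a), we only need those with at most $t$ authorizations in total. In this section we list these profiles and estimate their number.

\begin{definition}
Let $P(k,t)$ be the number of multisets of non-empty subsets of $R$ whose union is $R$ and whose sizes sum to at most $t$.
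\end{definition}

Complete relations of size at most $t$ have at most $P(k,t)$ different profiles, with equality when $n\ge t$. We generate them one resource at a time, which avoids dead ends.

\begin{lemma}\label{lem:enum}
For $t\ge k$, the profiles of the complete relations $A\subseteq U\times R$ with $|A|\le t$ can be listed without repetition, with polynomial delay and in polynomial space.
\end{lemma}

\begin{proof}
Let $R=\{r_1,\dots,r_k\}$ and $R_i=\{r_1,\dots,r_i\}$. For a profile $p$ on $R_i$, put $\|p\|=\sum_T|T|\,p(T)$. Call $p$ \emph{admissible} if its sets cover $R_i$ and $\|p\|\le t-(k-i)$. The unique profile on $R_0$ is admissible, and we want the admissible profiles on $R_k$.

Let $p$ be admissible on $R_i$, where $i<k$. Choose an integer $z_T$ for each $T$ with $p(T)>0$, subject to
\[
0\le z_T\le p(T),\qquad 1\le\sum_T z_T\le t-(k-i-1)-\|p\|.
\]
Each choice defines a \emph{child} $p'$ on $R_{i+1}$, with $p'(T\cup\{r_{i+1}\})=z_T$ and $p'(T)=p(T)-z_T$. Every child is admissible. The upper limit on the sum is at least $1$, so $p$ has a child. Conversely, an admissible profile on $R_{i+1}$ is the child of exactly one admissible profile, obtained by deleting $r_{i+1}$ from all its sets.

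The admissible profiles therefore form a tree whose leaves all have depth $k$. The vectors $z$ have at most $n$ coordinates. They can be listed lexicographically with polynomial delay: any prefix within the upper limit can be padded with zeros, and only the zero vector has to be skipped. A depth-first traversal of the tree completes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
If $k\le t\le2^{k/2}$, then $\displaystyle\Big(\frac{k}{6\ln t}\Big)^t\le P(k,t)\le\Big(\frac{5k}{\ln t}\Big)^t$.
\end{lemma}

\begin{proof}
Put $x=(\ln t)/k\le(\ln2)/2$. Give a multiset of total size $j$ the weight $x^{j-t}$, which is at least $1$ when $j\le t$. Summing over all multisets, and using $-\ln(1-y)\le y/(1-x)$ for $0\le y\le x$, we get
\[
P(k,t)\le x^{-t}\prod_{\emptyset\ne T\subseteq R}\frac1{1-x^{|T|}}\le x^{-t}\exp\Big(\frac{(1+x)^k}{1-x}\Big).
\]
Since $(1+x)^k\le e^{kx}=t$ and $e^{1/(1-x)}<5$, the upper bound follows.

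For the lower bound, take $m=\lceil t/\ln t\rceil\le t$ users. Fix numbers $j_r\in\{\lfloor t/k\rfloor,\lceil t/k\rceil\}$, $r\in R$, with sum $t$. Then $1\le j_r\le\min\{m,2t/k\}$. The number of relations with $|A(r)|=j_r$ for all $r$ is
\[
\prod_{r\in R}\binom m{j_r}\ge\prod_{r\in R}\Big(\frac m{j_r}\Big)^{j_r}\ge\Big(\frac k{2\ln t}\Big)^t.
\]
They are all complete and have size $t$. At most $m!\le t^{m-1}\le e^t$ of them share a profile, and $2e<6$.
\end{proof}

For larger $t$, there are too few small sets to matter, and only $\cO(t/k)$ users can hold large ones.

\begin{lemma}\label{lem:large}
For all $t\ge k$ we have $\log P(k,t)=\cO(\Phi(k,t))$.
\end{lemma}

\begin{proof}
For $t\le2^{k/20}$ this follows from Lemma~\ref{lem:small}. Otherwise put $a=\lfloor t/k\rfloor$, $K=2^k$ and $\Phi=\Phi(k,t)$. Then $2^\Phi=\binom{a+K}{a}$ is the number of multisets of at most $a$ subsets of $R$.

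Call a set \emph{large} if it has at least $k/500$ elements. A multiset of total size at most $t$ has at most $500t/k\le1000a$ large members. These can be split into $1000$ multisets of at most $a$ sets, so there are at most $2^{1000\Phi}$ choices for them. The binary entropy of $1/500$ is less than $1/40$, so at most $2^{k/40}$ sets are not large. Each has multiplicity at most $t$. It remains to show that $2^{k/40}\log(t+1)=\cO(\Phi)$.

Note that $t+1\le k(a+1)$. If $a\le K$, then $\log(t+1)=\cO(k)$ and $\Phi\ge a\ge2^{k/20}/(2k)$, which suffices. If $a>K$, then $\log(t+1)\le3k\log(1+a/K)$ and $\Phi\ge K\log(1+a/K)$, which also suffices.
\end{proof}

Together, these lemmas give our improvement of~\eqref{eq:old}.

\begin{theorem}\label{thm:main}
Let $\cI=(R,U,C,\omega)$ be an instance of \vapep{} in which every constraint is user-independent and $C$ is $t$-wbounded. Then $\cI$ can be solved in polynomial space and in time
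\[
\cO^*(P(k,t))=\cO^*\big(2^{\cO(\Phi(k,t))}\big),
\]
with at most $P(k,t)$ evaluations of $w_C$. If $t\le2^{k/2}$, the running time is $\cO^*((5k/\ln t)^t)$.
\end{theorem}

\begin{proof}
For each profile listed by Lemma~\ref{lem:enum}, find a relation with that profile minimizing $w_\omega$, and evaluate $w_C$ on it. Return the best relation found. By Proposition~\ref{prop:known}, this relation is optimal and each profile takes polynomial time. Lemmas~\ref{lem:small} and~\ref{lem:large} give the estimates.
\end{proof}

The number $P(k,t)$ never exceeds the binomial coefficient in~\eqref{eq:old}. For $t\le2^{k/2}$, that coefficient is at least $(2^k/t)^t\ge2^{kt/2}$.

\section{Constraints of bounded order}\label{sec:order}

Most constraints see only a small part of the profile. For a non-empty $S\subseteq R$, let
\begin{equation}\label{eq:moment}
A[S]=\Big|\bigcap_{r\in S}A(r)\Big|=\sum_{T\supseteq S}\usr_A(T).
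\end{equation}

\begin{definition}
Let $2\le q\le k$. The \emph{$q$-signature} of $A$ is the vector $\sigma_q(A)=(A[S])_{1\le|S|\le q}$. A set $C$ of constraints has \emph{order $q$} if $w_C(A)$ depends only on $\sigma_q(A)$. We write $P_q(k,t)$ for the number of $q$-signatures of complete relations of size at most $t$, with any number of users.
\end{definition}

The signature determines $|A|$ and whether $A$ is complete. By M\"obius inversion of~\eqref{eq:moment}, the $k$-signature and the profile determine each other, given $n$. Hence $P_k(k,t)=P(k,t)$, and user-independent constraints always have order $k$.

Suppose that a user-independent constraint depends only on $A\cap(U\times Q)$, where $|Q|\le q$. The profile of this restriction is determined by the numbers $A[S]$ with $S\subseteq Q$. So any set of such constraints has order $q$, and in particular the standard constraints have order $2$. A constraint of small order may still involve every resource. For example, any Boolean combination of standard requirements has order $2$.

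\begin{lemma}\label{lem:ordercount}
Let $d=\sum_{j=1}^q\binom kj\le k^q$. Then $P_q(k,t)\le\min\{(2k+1)^t,(t+1)^d\}$.
\end{lemma}

\begin{proof}
A signature has $d$ entries, each in $\{0,\dots,t\}$. For the other bound, write out the non-empty sets $A(u)$ one after another, mark the last element of each, and pad with blanks. The result is a word of length $t$ over $2k+1$ symbols that determines the signature.
\end{proof}

A signature does not say which sets the users hold, so a matching no longer finds the best relation that realizes it. Instead we use the fact that signatures are additive over users.

\begin{theorem}\label{thm:order}
Let $\cI=(R,U,C,\omega)$ be an instance of \vapep{} in which $C$ is $t$-wbounded and has a given order $q\ge2$. Then $\cI$ can be solved in time
\[
\cO^*(8^kP_q(k,t))=\cO^*\big(2^{\cO(\Phi_q(k,t))}\big),
\]
with at most $P_q(k,t)$ evaluations of $w_C$.
\end{theorem}

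\begin{proof}
Call a relation \emph{small} if $\sum_{r\in R}\max\{1,|A(r)|\}\le t$. This property depends only on the signature and passes to subsets. A complete relation is small exactly when its size is at most $t$.

Given a small $A$, add a new user who holds the set $T$ of resources with $A(r)=\emptyset$. The result is complete and has size at most $t$, and its signature together with $T$ determines $\sigma_q(A)$. So small relations have at most $2^kP_q(k,t)$ signatures.

Let $U=\{u_1,\dots,u_n\}$. We compute tables $D_0,\dots,D_n$. For each signature of a small relation contained in $\{u_1,\dots,u_i\}\times R$, the table $D_i$ stores one such relation with that signature and with minimum $w_\omega$. The table $D_0$ contains only the empty relation. To compute $D_i$, form $A\cup(\{u_i\}\times T)$ for all $A\in D_{i-1}$ and $T\subseteq R$. Discard the relations that are not small, and keep one of minimum $w_\omega$ for each signature.

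To see that this is correct, let $B$ be a small relation on the first $i$ users, and let $B'$ be its restriction to the first $i-1$. Then $B'$ is small. By induction, some $A\in D_{i-1}$ has $\sigma_q(A)=\sigma_q(B')$ and $w_\omega(A)\le w_\omega(B')$. Both $\sigma_q$ and $w_\omega$ are sums over users. Hence the candidate $A\cup(\{u_i\}\times B(u_i))$ has the signature of $B$ and no larger $w_\omega$.

Finally, evaluate $w_C$ on the complete relations in $D_n$ and return the one with least $w$. It is optimal by Proposition~\ref{prop:known}(a) and the definition of order. Each table entry yields $2^k$ candidates. A signature has fewer than $2^k$ entries, so it can be computed and located in a trie in time $\cO^*(2^k)$. This gives the first bound. The second follows from Lemma~\ref{lem:ordercount}, as $k\le\Phi_q(k,t)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that a relation of size $t$ can store $\Omega(\Phi(k,t))$ bits in its profile, and $\Omega(\Phi_q(k,t))$ bits in its $q$-signature. Both optimality theorems rest on this.

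\begin{definition}
Let $|R|=k$ and $|U|=t$. An \emph{$N$-bit code of order $q$} is a map $\chi:2^{U\times R}\to\{0,1\}^N$ such that $\chi(A)$ depends only on $\sigma_q(A)$, and every word is the image of a complete relation of size at most $t$. A family of codes is \emph{explicit} if Boolean circuits for them can be constructed in time $2^{\cO(k)}t^{\cO(1)}$.
\end{definition}

Such a code shows that $\log P_q(k,t)\ge N$. In the constructions below $t\ge2k$. We spend at most $t/2$ authorizations on storing a word, and add one \emph{full user}, who holds all of $R$. The relation is then complete and has size at most $t$, so it involves at most $t$ users. Each code is read by table look-ups, with an arbitrary default for values that are not in a table.

\begin{lemma}\label{lem:code}
For all sufficiently large $k$ and all $t\ge2k$, there is an explicit code of order $k$ with $\Omega(\Phi(k,t))$ bits.
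\end{lemma}

\begin{proof}
We choose positive integers $m,s,\mu,g$ with $ms\mu\le t/2$, and $m$ disjoint families of sets, called \emph{registers}. Each register consists of $g$ non-empty proper subsets of $R$ of size at most $s$. A \emph{state} of a register is a pair $(T,x)$, where $T$ is in the register and $x\in[\mu]$. We store the state by giving $T$ to $x$ new users. The states of all registers can be chosen independently and read from the profile. This gives an explicit code with $N=m\lfloor\log(g\mu)\rfloor$ bits.

Suppose that $t\le2^{k/20}$, and put $y=k/\log t\ge20$. Take
\[
s=2\lceil\log t\rceil,\qquad m=\lfloor t/(2s)\rfloor,\qquad\mu=1,\qquad g=\lfloor(k/s)^{s/2}\rfloor.
\]
We have $k/s\ge y/4\ge\sqrt y$, and so $m\le t\le(k/s)^{s/2}$. Thus $mg\le(k/s)^s\le\binom ks$, and the registers exist. Moreover, $N=\Omega(ms\log y)=\Omega(t\log y)$.

Suppose that $t>2^{k/20}$. Put $a=\lfloor t/k\rfloor$, $K=2^k$, $b=\min\{a,K\}$ and $\rho=\max\{a,K\}/b$. For large $k$ we have $b\ge4$. Take
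\[
s=k,\qquad m=\lfloor b/4\rfloor,\qquad\mu=\lceil a/b\rceil,\qquad g=\lceil2K/b\rceil.
\]
Then $ms\mu\le ak/2\le t/2$ and $mg\le3K/4\le K-2$, so the registers exist. Also $g\mu\ge2\rho$, whence $N=\Omega(b\log(2\rho))$. This is enough, since $\Phi(k,t)=\log\binom{a+K}{b}\le b\log(2e\rho)$.
\end{proof}

For fixed $q$, the difficult range is $t\approx k^q$. There each of the $\Theta(k^q)$ entries of the signature must store $\Omega(\log k)$ bits, although only $\cO(1)$ authorizations per entry are available. We therefore let one authorization change many entries, using a random construction in the style of coin weighing~\cite{ER}. We write $\mathbf 1_B$ for the indicator vector of a set $B$.

\begin{lemma}\label{lem:sums}
For every $s\ge1$ there are sets $B_{ij}\subseteq[s]$, $i,j\in[s]$, such that the sum $\sum_{i=1}^s\mathbf 1_{B_{i,\gamma(i)}}$ takes at least $\frac12(s/4)^{s/2}$ values as $\gamma$ ranges over the functions $[s]\to[s]$.
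\end{lemma}

\begin{proof}
Choose the sets and two functions $\gamma,\gamma'$ independently and uniformly at random. The functions agree in at least $s/2$ places with probability at most $2^ss^{-s/2}=(4/s)^{s/2}$.

Now fix functions that differ in $j>s/2$ places. The $s$ coordinates of the difference of their sums are independent. Each is the difference of two independent binomial variables with parameters $j$ and $1/2$, so it is zero with probability $\binom{2j}j4^{-j}\le(2j)^{-1/2}\le s^{-1/2}$. The sums therefore coincide with probability at most $s^{-s/2}$.

Altogether, the sums coincide with probability at most $2(4/s)^{s/2}$. By averaging, this bound also holds for some fixed choice of the sets. Two independent copies of a random variable with $v$ values coincide with probability at least $1/v$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:ordercode}
Fix $q\ge2$. For all sufficiently large $k$ and all $t\ge2k$, there is an explicit code of order $q$ with $\Omega(\Phi_q(k,t))$ bits. The implied constant depends on $q$.
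\end{lemma}

\begin{proof}
Suppose first that $t\ge k^{q+1}$. Then $t/k^q\ge t^{1/(q+1)}$, so $b=\lfloor\log(t/(2k^q))\rfloor=\Omega(\log t)$. Give each $q$-set $S$ to $x_S$ new users, where $0\le x_S<2^b$. This uses at most $q\binom kq2^b\le t/2$ authorizations. Counting the full user, $A[S]=x_S+1$. We have stored $\binom kqb=\Omega(k^q\log t)$ bits.

Now let $t<k^{q+1}$. It suffices to store $\Omega(\min\{t,k^q\}\log k)$ bits. Put $s=\lfloor k^{1/4}\rfloor$, and find the sets $B_{ij}$ of Lemma~\ref{lem:sums} by exhaustive search in time $2^{\cO(s^3)}$. Take disjoint subsets $X,Y,Z_1,\dots,Z_{q-2}$ of $R$, each of size $\lfloor k/q\rfloor$. Cut $X$ into blocks of size $s^2$ and $Y$ into blocks of size $s$, ignoring remainders. Identify each block of $Y$ with $[s]$. A \emph{cell} is a tuple $(X',Y',z_1,\dots,z_{q-2})$, where $X'$ is a block of $X$, $Y'$ is a block of $Y$ and $z_h\in Z_h$. There are $\Omega(k^q/s^3)$ cells.

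To use a cell, create $s^2$ new users $u_{ij}$. Give $u_{ij}$ the resources $z_1,\dots,z_{q-2}$ and the copy of $B_{ij}$ in $Y'$. Then, for each $x\in X'$, choose a function $\gamma_x:[s]\to[s]$ and give $x$ to the $s$ users $u_{i,\gamma_x(i)}$. The cell costs at most $(q-2)s^2+2s^3\le qs^3$ authorizations.

For $x\in X'$ and $y\in Y'$, no user of another cell holds all of $x,y,z_1,\dots,z_{q-2}$. Subtracting the full user, we get
\[
\big(A[\{x,y,z_1,\dots,z_{q-2}\}]-1\big)_{y\in Y'}=\sum_{i=1}^s\mathbf 1_{B_{i,\gamma_x(i)}}.
\]
By Lemma~\ref{lem:sums}, a table with at most $s^s$ entries maps these vectors onto all words of some length $\Omega(s\log s)$. The functions $\gamma_x$ can be chosen independently for all $x$ and all cells. So each cell stores $\Omega(s^3\log k)$ bits.

Use $\lfloor t/(2qs^3)\rfloor$ cells, or all cells if there are fewer. Since $s^3\le k^{3/4}$ and $t\ge2k$, this is $\Omega(\min\{t,k^q\}/s^3)$ cells, as required.
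\end{proof}

Our first optimality theorem is unconditional. The case $q=k$ concerns Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:query}
Let $2\le q\le k\le t$. Consider algorithms that access $C$ only by evaluating $w_C$, on instances with $k$ resources, $t$ users and a $t$-wbounded set of user-independent constraints of order $q$. In the worst case, a deterministic algorithm needs at least $P_q(k,t)-1$ evaluations. A randomized algorithm with success probability $2/3$ needs at least $\frac23P_q(k,t)-1$.

Moreover, for all sufficiently large $k$ and all $t\ge k$,
\[
\log P(k,t)=\Theta(\Phi(k,t))\qquad\text{and, for fixed $q$,}\qquad\log P_q(k,t)=\Theta(\Phi_q(k,t)).
\]
\end{theorem}

\begin{proof}
Let $\omega$ be identically zero. Choose $\sigma$ uniformly among the $P_q(k,t)$ signatures of complete relations of size at most $t$. Let $C$ consist of one constraint, with weight $0$ if $\sigma_q(A)=\sigma$ and $1$ otherwise. This constraint is user-independent and has order $q$. It is $t$-wbounded, because a complete relation of size greater than $t$ has weight $1$ and contains a complete relation of size $k$. The optimal solutions are the relations with signature $\sigma$.

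Take a deterministic algorithm that makes at most $Q$ evaluations, and run it with every answer equal to $1$. The relations that it evaluates or outputs have at most $Q+1$ signatures. If $\sigma$ is not among them, the real run is identical and the output is wrong. So the success probability is at most $(Q+1)/P_q(k,t)$. Averaging over random bits gives the same bound for randomized algorithms.

The upper estimates for $P$ and $P_q$ are Lemmas~\ref{lem:large} and~\ref{lem:ordercount}. For $t\ge2k$, the lower estimates follow from Lemmas~\ref{lem:code} and~\ref{lem:ordercode}. For $t<2k$, both $\Phi$ and $\Phi_q$ are $\cO(k\log k)$. A complete relation of size $k$ defines a partition of $R$, which its $2$-signature determines. Hence $P_q(k,t)\ge P(k,k)$, and this is $2^{\Omega(k\log k)}$ by Lemma~\ref{lem:small}.
\end{proof}

Seeing a description of the constraints does not improve the exponents either, unless $\FPT=\Wone$. The growth conditions in the next theorem hold, for example, for $t(k)=2k$, $k^3$, $2^k$ and $4^k$.

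\begin{theorem}\label{thm:circuits}
Let $t(k)\ge2k$ be non-decreasing and computable in time $t(k)^{\cO(1)}$. Either let $q=k$ and $\varphi(k)=\Phi(k,t(k))$, or fix $q\ge2$ and let $\varphi(k)=\Phi_q(k,t(k))$. Assume that $\varphi(k+1)=\cO(\varphi(k))$, and let $\iota$ be computable, non-decreasing and unbounded.

Unless $\FPT=\Wone$, no algorithm solves \vapep{} in time $\cO^*(2^{\varphi(k)/\iota(k)})$ for $t(k)$-wbounded sets of user-independent constraints of order $q$ that are given by Boolean circuits.
\end{theorem}

\begin{proof}
Let $F$ be a CNF formula with $N$ variables. Among the values of $k$ covered by the relevant one of Lemmas~\ref{lem:code} and~\ref{lem:ordercode}, find the least for which the code $\chi$ for $k$ and $t=t(k)$ has at least $N$ bits. This $k$ is a computable, non-decreasing and unbounded function of $N$. Its minimality and the growth condition give $\varphi(k)=\cO(N)$.

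Take $t$ users and let $\omega$ be identically zero. Use one constraint, with weight $0$ if $|A|\le t$ and the first $N$ bits of $\chi(A)$ satisfy $F$, and weight $1$ otherwise. As in the previous proof, it is user-independent, has order $q$ and is $t$-wbounded. The optimum is $0$ if and only if $F$ is satisfiable. The instance is built in time $2^{\cO(k+\log t)}|F|^{\cO(1)}$.

Since $t/\log t\ge k/\log k$, we have $\Phi_2(k,t)\ge k\log t$. As $P_q\ge P_2$, Theorem~\ref{thm:query} gives $\varphi(k)=\Omega(k\log t)$. Therefore $k+\log t=\cO(N/\log k)$. The supposed algorithm would decide $F$ in time $2^{\cO(N/\iota(k)+N/\log k)}|F|^{\cO(1)}$, and Proposition~\ref{prop:cnf} applies.
\end{proof}

\section{$\mathsf{BoD}$, $\mathsf{SoD}$ and cardinality constraints}\label{sec:standard}

We now turn to the standard constraints. The next lemma is a more economical version of the marking argument in~\cite[Lemma~3]{CEGKM}.

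\begin{lemma}\label{lem:mark}
Every set of standard constraints is $k^2(k+\tau-1)$-wbounded.
\end{lemma}

\begin{proof}
Let $A$ be complete. Mark $\min\{\tau,|A(r)|\}$ users in each $A(r)$. For each pair of resources, mark one user in $A(r)\cap A(r')$ and one in $A(r)\mathbin\triangle A(r')$, whenever these sets are non-empty. At most $k(k+\tau-1)$ users are marked. The restriction $A'$ of $A$ to them is complete and has size at most $k^2(k+\tau-1)$.

Deleting users cannot increase the weight of a $\bodU$, $\sodU$ or $\cardU$ constraint. Every $\bodE$ or $\sodE$ constraint satisfied by $A$ has a marked witness. Finally, for each $r$, either $A'(r)=A(r)$ or $|A'(r)|\ge\tau$, so no $\cardL$ weight increases.
\end{proof}

\begin{corollary}\label{cor:standard}
\vapep{} with standard constraints can be solved in time
\[
\cO^*\Big(8^k\big(k^2(k+\tau)\big)^{k(k+1)/2}\Big)=\cO^*\big(2^{\cO(k^2\log(k+\tau))}\big).
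\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:order} and Lemma~\ref{lem:ordercount} with $q=2$, $d=k(k+1)/2$ and $t=k^2(k+\tau-1)$.
\end{proof}

For $\tau=1$ the bound is $\cO^*(2^{(3/2+o(1))k^2\log k})$. This also improves the specialized $\cO^*(4^{k^2\log k})$ algorithm for \vapep$\langle\bodE,\sodU\rangle$ in~\cite[Section~6]{CEGKM}.

The constraints of Section~\ref{sec:lower} are not standard, so Corollary~\ref{cor:standard} needs its own lower bounds. We derive them through an auxiliary problem.

\begin{center}
\fbox{\begin{minipage}{.93\textwidth}
\sel\\
\textbf{Input:} Resources $R$, users $U$, a list $\mathcal L_u$ of subsets of $R$ for each user, a set $E$ of $2$-subsets of $R$, and a finite set $Z_e\subseteq\bN$ for each $e\in E$.\\
\textbf{Question:} Is there a relation $A$ with $A(u)\in\mathcal L_u$ for all $u\in U$ and $A[e]\in Z_e$ for all $e\in E$?
\end{minipage}}
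\end{center}

\begin{lemma}\label{lem:selection}
An instance of \sel{} can be transformed in polynomial time into an instance of \vapep$\langle\sodU,\cardL\rangle$ and an integer $W$, such that the answer is yes if and only if the optimum is $W$. The new instance has the same resources and $\tau=|U|+1$.
\end{lemma}

\begin{proof}
Add a user with list $\{R\}$, and add $1$ to every element of each $Z_e$. This preserves the answer and makes every solution complete. Let $n$ be the new number of users.

Let $\beta_u(T)$ be $0$ if $T\in\mathcal L_u$ and $1$ otherwise. Define $\beta_e(z)$ in the same way from $Z_e$. We make these functions monotone by adding terms that cancel in the total. Let $\eta(T)$ be the number of members of $E$ contained in $T$, and put
\[
\omega(u,T)=2k|T|-2\eta(T)+\beta_u(T)-\beta_u(\emptyset).
\]
This vanishes at $\emptyset$, and adding a resource to $T$ increases it by at least $2k-2(k-1)-1=1$. For each $e\in E$, impose a $\sodU$ constraint with penalty $2z+\beta_e(z)-\beta_e(0)$ for $z\ge0$. This vanishes at $0$ and is strictly increasing. For each resource, impose a $\cardL$ constraint with threshold $n$ and penalty $2kz$ for $z\ge0$.

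The $\cardL$ constraints contribute $2k(kn-|A|)$ in total. Also $\sum_u|A(u)|=|A|$ and $\sum_u\eta(A(u))=\sum_eA[e]$. Hence, for every $A$,
\[
w(A)=W+\sum_u\beta_u(A(u))+\sum_e\beta_e(A[e]),\qquad W=2k^2n-\sum_u\beta_u(\emptyset)-\sum_e\beta_e(0).
\]
The lemma follows.
\end{proof}

Our first application shows that $\tau$ cannot be dropped from the parameter, unless $\FPT=\Wone$.

\begin{theorem}\label{thm:w1}
\vapep$\langle\sodU,\cardL\rangle$ is $\Wone$-hard parameterized by $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:selection}, it suffices to reduce \textsc{Clique} to \sel. Let $G$ be a graph on $[\nu]$, and let $h$ be the clique size. Put $\lambda(v)=v+(2\nu+1)v^2$. The number $\lambda(v)+\lambda(v')$ determines $v+v'$ and $v^2+v'^2$, and hence the multiset $\{v,v'\}$.

The resources are $o$, one resource $r_i$ for each $i\in[h]$, and one resource $r_{ij}=r_{ji}$ for each pair of distinct $i,j\in[h]$. For each $i$, create $\lambda(\nu)$ users with list $\{\emptyset,T_i\}$, where $T_i=\{o,r_i\}\cup\{r_{ij}:j\ne i\}$. Require
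\[
A[\{o,r_i\}]\in\{\lambda(v):v\in[\nu]\},\qquad A[\{o,r_{ij}\}]\in\{\lambda(v)+\lambda(v'):vv'\in E(G)\}.
\]
If $x_i$ users choose $T_i$, the two left-hand sides are $x_i$ and $x_i+x_j$. So the requirements say that $x_i=\lambda(v_i)$ for pairwise adjacent vertices $v_1,\dots,v_h$.
\end{proof}

The second application packs $\Omega(k^2\log k)$ clauses into $k$ resources. It uses the detecting families of Lindstr\"om~\cite{Lindstrom}. We include the known construction for completeness.

\begin{lemma}[\cite{Lindstrom}]\label{lem:detect}
Let $j\ge1$, $h=2^j$ and $L=jh/2$. In time polynomial in $h$, one can construct subsets $M_1,\dots,M_L$ of an $h$-element set such that $\sum_iz_i\mathbf 1_{M_i}\ne0$ for every non-zero $z\in\{-1,0,1\}^L$.
\end{lemma}

\begin{proof}
The ground set is $2^{[j]}$. We index the sets by the $L$ pairs $(J,i)$ with $J\subseteq[j]$ and $0\le i<|J|$. Choose a family $\mathcal F_{J,i}$ of $2^i$ subsets of $J$ of even size, and let $M_{J,i}=\{S\subseteq[j]:S\cap J\in\mathcal F_{J,i}\}$.

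Given $z\ne0$, let $J$ be inclusion-maximal such that some $z_{J,i}$ is non-zero. Consider the linear map $f\mapsto\sum_{S\subseteq J}(-1)^{|S|}f(S)$. It sends $\mathbf 1_{M_{J,i}}$ to $2^i$. If $J'\not\supseteq J$, it sends $\mathbf 1_{M_{J',i}}$ to $0$, because toggling an element of $J\setminus J'$ pairs off the terms. So it sends our combination to $\sum_iz_{J,i}2^i$. This is non-zero, since its highest non-zero term exceeds the sum of the others in absolute value.
\end{proof}

\begin{theorem}\label{thm:sat}
\textsc{3-SAT} with $N$ clauses reduces in polynomial time to \vapep$\langle\sodU,\cardL\rangle$ with $k=\cO(\sqrt{N/\log N})$ and $\tau\le k^3$. Hence, assuming SH, there is no $\varepsilon>0$ for which the instances with $\tau\le k^3$ can be solved in time $\cO^*(2^{\cO(k^{2-\varepsilon})})$.
\end{theorem}

\begin{proof}
Replace the occurrences of each variable by distinct copies joined in a cycle of implications. This increases $N$ by a constant factor. Now each variable occurs in at most three clauses, and there are at most $3N$ variables. Take the least $j\ge1$ for which the numbers of Lemma~\ref{lem:detect} satisfy $hL\ge N$. Then $h=\cO(\sqrt{N/\log N})$.

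\emph{Resources.} Each variable shares a clause with at most six others. So we can greedily split the variables into seven classes such that the variables of any clause lie in different classes. For class $b$, take a new set $Y_b$ of $h$ resources. Give each variable $v$ of that class a \emph{label} $(b,i)$ with $i\in[L]$, using each label at most $\lceil3N/L\rceil\le3h$ times. Let $M(v)$ be the copy of $M_i$ in $Y_b$, and let $Y=Y_1\cup\dots\cup Y_7$.

Two clauses \emph{conflict} if some label occurs in both. A clause has at most three labels and each label occurs in at most $9h$ clauses, so a clause conflicts with fewer than $27h$ others. Take a new set $X$ of $27h$ resources. Greedily assign a resource $x(c)\in X$ to each clause $c$ so that conflicting clauses get different resources. Let $R=X\cup Y$, so that $k=34h$.

For $x\in X$, let $O_x$ be the set of pairs $(c,v)$ such that $x(c)=x$ and $v$ occurs in $c$. By construction, different pairs in $O_x$ have variables with different labels.

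\emph{Users.} There is one user for each clause $c$. For each assignment $\alpha_c$ to the variables of $c$ that satisfies $c$, the list of this user contains
\[
\{x(c)\}\cup\bigcup_{v:\,\alpha_c(v)=1}M(v).
\]
This union is disjoint. There is also one user for each variable $v$, with a list of two sets. The empty set stands for $\alpha(v)=1$, and $M(v)\cup\{x(c):v\text{ occurs in }c\}$ stands for $\alpha(v)=0$.

\emph{Pairs.} For all $x\in X$ and $y\in Y$, we require $A[\{x,y\}]=|\{(c,v)\in O_x:y\in M(v)\}|$. For any choice from the lists,
\[
\big(A[\{x,y\}]\big)_{y\in Y}=\sum_{(c,v)\in O_x}\big(\alpha_c(v)+1-\alpha(v)\big)\mathbf 1_{M(v)}.
\]
So the requirements for $x$ hold exactly when $\sum_{(c,v)\in O_x}(\alpha_c(v)-\alpha(v))\mathbf 1_{M(v)}=0$. The labels in this sum are distinct. Applying Lemma~\ref{lem:detect} in each $Y_b$, we see that the sum is zero exactly when all its coefficients are zero. Thus all requirements hold if and only if every $\alpha_c$ agrees with $\alpha$. Such a choice exists if and only if the formula is satisfiable.

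Lemma~\ref{lem:selection} completes the reduction, with $\tau\le4N+1\le4hL+1\le k^3$. The last assertion follows because a CNF formula can be converted into an equisatisfiable 3-CNF formula whose number of clauses is linear in the original length.
\end{proof}

The factor $\log k$ in Corollary~\ref{cor:standard} also appears hard to remove. By Theorem~\ref{thm:sat}, time $\cO^*(2^{\cO(k^2)})$ for $\tau\le k^3$ would give time $2^{\cO(N/\log N)}$ for \textsc{3-SAT}. That would beat the recently announced bound $2^{\cO(N/\sqrt{\log N})}$; see~\cite{Claude} and~\cite[Section~1.3]{KPSZ}.

The penalties in Lemma~\ref{lem:selection} are not convex in general. This is essential for Theorem~\ref{thm:w1}, as a mixed integer program in the style of~\cite{BFNST} shows.

\begin{proposition}\label{prop:convex}
\vapep{} with standard constraints whose penalties $f_c$ are all convex is fixed-parameter tractable in $k$ alone.
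\end{proposition}

\begin{proof}
The sizes of $A(r)$, $A(r)\cap A(r')$, $A(r)\setminus A(r')$ and $A(r)\mathbin\triangle A(r')$ are linear functions of the profile $p$, with values in $\{0,\dots,n\}$. On $n+1$ consecutive integers, a convex function is the maximum of $n$ affine functions. Also $f_c(\max\{z,z'\})=\max\{f_c(z),f_c(z')\}$. An existential constraint has weight $\ell_c\max\{0,1-z\}$, where $z$ is one of the sizes above. So each $w_c$ is the maximum of at most $2n$ affine functions of $p$.

Use integer variables $p(T)$ and real variables $y_{u,T}\ge0$ and $\pi_c$. Require $\sum_Ty_{u,T}=1$ for each user, $\sum_uy_{u,T}=p(T)$ for each set, and $\sum_{T\ni r}p(T)\ge1$ for each resource. Require $\pi_c$ to be at least each affine function of $c$. Minimize $\sum_{u,T}\omega(u,T)y_{u,T}+\sum_c\pi_c$.

For integral $p$, the feasible vectors $y$ form a transportation polytope, whose vertices are integral. So the optimum of the program is the optimum of the instance. Mixed integer programming is fixed-parameter tractable in the number of integer variables~\cite{Lenstra}, and here there are $2^k$ of them. Proposition~\ref{prop:known}(c) turns an optimal $p$ into an optimal relation.
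\end{proof}

\section{Related work and discussion}\label{sec:related}

The closest earlier work is that of Crampton \emph{et al.}~\cite{CEGKM}, which builds on APEP~\cite{BCGW} and \textsc{Valued WSP}~\cite{CGK}. We know of no earlier improvement of~\eqref{eq:old}. User profiles, wboundedness and the matching step are due to them, and Theorem~\ref{thm:main} keeps that framework. It differs in the family of profiles, the way they are generated, and the count. They also observed that profiles become partitions on instances equivalent to WSP. In our bound this is the case $t=k$, since $P(k,k)$ is the $k$th Bell number. For standard constraints, their main theorem gives time $\cO^*((k\tau)^{\cO(2^k)})$ as well as $\cO^*(2^{\cO(\tau k^4)})$. Corollary~\ref{cor:standard} improves both bounds.

Our two algorithms have predecessors for WSP. Adding one resource at a time extends the pattern backtracking of Karapetyan \emph{et al.}~\cite{KPGG}. Adding one user at a time, while keeping one partial solution per equivalence class, follows Cohen \emph{et al.}~\cite{CCGGJ}. The generating function bound in Lemma~\ref{lem:small} is a standard device. Cameron, Prellberg and Stark~\cite{CPS} study related counts of zero-one matrices with a given number of ones, without fixing the number of columns.

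The lower bounds also draw on known ideas. The adversary in Theorem~\ref{thm:query} is the usual one for unstructured search. Molter~\cite{Molter} surveys and extends the use of $\FPT\ne\Wone$ to exclude specific running times. Labels with distinct pairwise sums, as in Theorem~\ref{thm:w1}, are common in $\Wone$-hardness proofs~\cite{Fellows}. Detecting families were used for lower bounds by Bonamy \emph{et al.}~\cite{Bonamy} and by Knop, Pilipczuk and Wrochna~\cite{KPW}, and our greedy grouping resembles that of Cygan \emph{et al.}~\cite{Cygan}. The extra difficulty in Lemma~\ref{lem:ordercode} and Theorem~\ref{thm:sat} is that a user cannot contribute to an arbitrary collection of signature entries: a user who holds $T$ is counted in $A[S]$ for every non-empty $S\subseteq T$.

\section{Concluding remarks}\label{sec:conclusion}

For $t$-wbounded user-independent constraints accessed by evaluation, the exponent of \vapep{} is $\Theta(\Phi(k,t))$. For constraints of fixed order $q\ge2$, it is $\Theta(\Phi_q(k,t))$. By Theorem~\ref{thm:circuits}, a smaller exponent for regularly growing $t\ge2k$ would need further assumptions on the constraints, unless $\FPT=\Wone$.

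Several questions remain for the standard constraints. The proof of Theorem~\ref{thm:sat} needs $\tau$ to grow with $k$, and we do not know whether time $\cO^*(2^{\cO(k^2)})$ is possible for bounded $\tau$. The algorithm of Corollary~\ref{cor:standard} uses exponential space, while Theorem~\ref{thm:main} gives polynomial space with the larger exponent $\cO(k^2(k+\tau)\log k)$. It would be useful to achieve the better time and the better space together. Finally, our results are theoretical, and it remains to be tested whether signatures lead to faster solvers in practice.

\end{document}
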